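# A DIRECT CONVERGENCE PROOF FOR TWO-STAGE MULTISPLITTINGS WITH GENERAL WEIGHTING MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Migallón, Penadés, and Szyld proved that two-stage multisplittings with general weighting matrices converge for consistent symmetric positive semidefinite systems $Ax=b$. They assume an outer splitting $A=M-N$ with $M$ symmetric positive definite (s.p.d.) and $N$ positive semidefinite, $P$-regular inner splittings, and sufficiently many inner iterations. We prove this theorem by completing a square and summing a geometric series. Induced splittings and Keller's theorem are not needed. Under the same assumptions, the proof gives an explicit convergence factor and allows the numbers of inner iterations to change at every step.

**Key words.** linear systems, multisplitting, two-stage, nonstationary, positive semidefinite matrices, energy seminorm

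**AMS subject classifications.** 65F10, 65F15

## 1. Introduction

A multisplitting method, in the sense of O'Leary and White [11], runs several iterations for a linear system in parallel. It combines their results using weighting matrices $E_1,\dots,E_p$ with $\sum_\ell E_\ell=I$. For s.p.d. systems, the early theory mostly required each $E_\ell$ to be a multiple of the identity; see, e.g., [4], [11]. Migallón, Penadés, and Szyld [10] showed that this requirement can be traded for additional inner iterations.

Both methods studied in [10] are instances of the following algorithm. Here $A=M-N$ is the outer splitting and $M=F_\ell-G_\ell$, $\ell=1,\dots,p$, are the inner splittings, with $M$ and $F_\ell$ nonsingular. All matrices are real.

**ALGORITHM 1.1 (NONSTATIONARY TWO-STAGE MULTISPLITTING).** *Choose $x_0$ and positive integers $s(\ell,k)$. For $k=1,2,\dots$, compute, for each $\ell=1,\dots,p$,*

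$$
y_{\ell,0}=x_{k-1},\qquad F_\ell\,y_{\ell,j}=G_\ell\,y_{\ell,j-1}+Nx_{k-1}+b,\quad j=1,\dots,s(\ell,k),
$$

*and set $x_k=\sum_{\ell=1}^pE_\ell\,y_{\ell,s(\ell,k)}$.*

The case $N=0$ with $A$ nonsingular is treated in [10, Theorem 2.1 and Corollary 2.3]. It takes one application of the triangle inequality. We include that argument and claim no simplification of it.

The substantial result, and the subject of this note, is [10, Theorem 3.4]. There $A$ and $N$ are symmetric positive semidefinite, $M$ is s.p.d., and $s(\ell,k)$ does not depend on $k$. The proof in [10], which is the shortest earlier proof we know, combines three imported results:

- The lemma on induced splittings [2] turns the inner iteration into a splitting of $M$.
- The norm characterization of $P$-regularity shows that this splitting is $P$-regular, which leads to a $P$-regular splitting of $A$.
- Keller's theorem [8] then shows that the powers of the outer iteration matrix converge.

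Our proof uses none of these and never forms the outer iteration matrix. Beyond elementary inequalities, it needs only the spectral theorem for symmetric matrices.

The point is that a two-stage step is a gradient step in the $M$-inner product, computed with relative error less than one. The techniques for such steps are not ours. Obtaining linear convergence from a lower bound on the gradient goes back to Polyak [12]; see also [7]. Completing the square is standard for inexact gradients; see, e.g., [5]. Energy seminorms are also the basis of the general theory of semidefinite iterations in [6], [8], [9]. Our contribution is to use these ideas to reduce the theorem of [10] to a few self-contained lines. Nonstationary methods for (semi)definite systems are further studied in [1], [3]. We have not been able to consult those two papers, and we claim no priority for the nonstationary statement.

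Section 2 contains the convergence argument, for an arbitrary inner solver. In section 3 we check that Algorithm 1.1 satisfies its hypothesis.

## 2. Convergence with general inner solvers

For a symmetric positive semidefinite matrix $C$, write $\|v\|_C=(v^TCv)^{1/2}$. When $C$ is s.p.d., the same symbol denotes the induced matrix norm.

Let $A=M-N$, with $M$ s.p.d. and with $A$ and $N$ symmetric positive semidefinite. Then $\|v\|_A\le\|v\|_M$. Hence $M^{-1}A$, which is self-adjoint in the $M$-inner product, has its eigenvalues $\lambda_i$ in $[0,1]$. Let $\lambda$ be the smallest positive one, with $\lambda=1$ if $A=0$. If $v$ has coordinates $c_i$ in an $M$-orthonormal eigenbasis, then $\|v\|_A^2=\sum\lambda_ic_i^2$ and $\|M^{-1}Av\|_M^2=\sum\lambda_i^2c_i^2$. Therefore

$$
\lambda\|v\|_A^2\le\|M^{-1}Av\|_M^2\le\|v\|_A^2. \tag{2.1}
$$

Given $x_{k-1}$, we denote the result of an exact outer step by

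$$
\hat x_k=M^{-1}(Nx_{k-1}+b).
$$

**THEOREM 2.1.** *Let $A=M-N$ be as above, let $Ax_\star=b$, and let $0\le\theta<1$. Every sequence $x_0,x_1,\dots$ satisfying*

$$
\|x_k-\hat x_k\|_M\le\theta\,\|x_{k-1}-\hat x_k\|_M,\qquad k=1,2,\dots, \tag{2.2}
$$

*converges to a solution of $Ax=b$. Moreover,*

$$
\|x_k-x_\star\|_A\le q\,\|x_{k-1}-x_\star\|_A,\qquad q=\sqrt{1-(1-\theta^2)\lambda}<1. \tag{2.3}
$$

*Proof.* Fix $k$ and put

$$
e=x_{k-1}-x_\star,\qquad d=x_{k-1}-x_k,\qquad z=x_{k-1}-\hat x_k.
$$

Then $Mz=Ae$, and (2.2) reads $\|z-d\|_M\le\theta\|z\|_M$. Using in turn $\|d\|_A\le\|d\|_M$, (2.2), and (2.1), we obtain

$$
\begin{aligned}
\|e-d\|_A^2&\le\|e\|_A^2-2d^TMz+\|d\|_M^2\\
&=\|e\|_A^2-\|z\|_M^2+\|z-d\|_M^2\\
&\le\|e\|_A^2-(1-\theta^2)\|z\|_M^2\;\le\;q^2\|e\|_A^2 .
\end{aligned}
$$

This is (2.3). By (2.2), (2.1), and (2.3),

$$
\|x_k-x_{k-1}\|_M=\|d\|_M\le2\|z\|_M\le2\|e\|_A\le2q^{k-1}\|x_0-x_\star\|_A .
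$$

The steps are thus summable, so $x_k$ has a limit $x_\infty$. By (2.3), $\|x_\infty-x_\star\|_A=0$, that is, $Ax_\infty=b$. $\square$

Summing the bound on the steps also gives an error estimate in a norm, even when $A$ is singular:

$$
\|x_k-x_\infty\|_M\le\frac{2q^k}{1-q}\,\|x_0-x_\star\|_A .
$$

If $N=0$, then $\lambda=1$ and $q=\theta$, which is the factor in [10, Corollary 2.3]. In general $q$ is not optimal. For s.p.d. $A$, the finer analysis of inexact gradient steps in [13, Theorem 4.2] gives the factor $1-(1-\theta)\lambda$.

## 3. Two-stage multisplittings with general weighting matrices

It remains to verify (2.2). Put $R_\ell=F_\ell^{-1}G_\ell$. The vector $\hat x_k$ is a fixed point of each inner iteration in Algorithm 1.1, so $y_{\ell,j}-\hat x_k=R_\ell^{\,j}(x_{k-1}-\hat x_k)$. Since the weighting matrices sum to $I$,

$$
x_k-\hat x_k=S_k(x_{k-1}-\hat x_k),\qquad S_k=\sum_{\ell=1}^pE_\ell R_\ell^{\,s(\ell,k)}. \tag{3.1}
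$$

Fix $0<\theta<1$ and a submultiplicative matrix norm. As in [10], let $\tilde s$ be an integer such that

$$
\|R_\ell^{\,s}\|\le\eta:=\theta\Big/\sum_{i=1}^p\|E_i\|\qquad\text{for all } s\ge\tilde s,\ \ \ell=1,\dots,p. \tag{3.2}
$$

If $s(\ell,k)\ge\tilde s$ for all $\ell$, the triangle inequality gives

$$
\|S_k\|\le\eta\sum_{\ell=1}^p\|E_\ell\|=\theta. \tag{3.3}
$$

**THEOREM 3.1.** *Let $A=M-N$, with $M$ s.p.d. and with $A$ and $N$ symmetric positive semidefinite, and let $Ax=b$ be consistent. Let $M=F_\ell-G_\ell$, $\ell=1,\dots,p$, be splittings, and let $\sum_\ell E_\ell=I$. Suppose that $0<\theta<1$, that $\tilde s$ satisfies (3.2) in the $M$-norm, and that $s(\ell,k)\ge\tilde s$ for all $\ell$ and $k$. Then, for every $x_0$, Algorithm 1.1 converges to a solution of $Ax=b$, and (2.3) holds for every solution $x_\star$.*

*Proof.* Relations (3.1) and (3.3) give (2.2). Apply Theorem 2.1. $\square$

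Taking $s(\ell,k)=s(\ell)$ gives [10, Theorem 3.4], with the same threshold $\tilde s$. In that case the outer iteration matrix $T$ is fixed, and the choice $b=0$ shows that $T^kx_0$ converges for every $x_0$. So we also recover the existence of $\lim_k T^k$.

In [10] the inner splittings are assumed to be $P$-regular, that is, $F_\ell^T+G_\ell$ is positive definite. This assumption only serves to guarantee that $\tilde s$ exists, and for completeness we recall the classical reason. For $v\ne0$, let $u=F_\ell^{-1}Mv\ne0$. Then $R_\ell v=v-u$, and

$$
\|v\|_M^2-\|R_\ell v\|_M^2=2u^TF_\ell u-u^TMu=u^T(F_\ell^T+G_\ell)u>0 .
$$

By compactness of the unit sphere, $\|R_\ell\|_M<1$. Hence (3.2) holds in the $M$-norm for all large $\tilde s$.

We close with the one-stage results, [10, Theorem 2.1 and Corollary 2.3], whose proof is that of [10].

**COROLLARY 3.2.** *Let $N=0$, so that $A=M$ is nonsingular, and let $\sum_\ell E_\ell=I$. Suppose that each $R_\ell$ has spectral radius less than one. For every $0<\theta<1$ and every submultiplicative matrix norm, some $\tilde s$ satisfies (3.2). If $s(\ell,k)\ge\tilde s$ for all $\ell$ and $k$, the iteration matrices of Algorithm 1.1 have norm at most $\theta$, and the algorithm converges to $A^{-1}b$ with convergence factor $\theta$. In particular, this applies in the $A$-norm to $P$-regular splittings of an s.p.d. matrix $A$.*

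*Proof.* Since $R_\ell^{\,s}\to0$ as $s\to\infty$, such an $\tilde s$ exists. Here $\hat x_k=A^{-1}b$ for all $k$, so by (3.1) the $S_k$ are the iteration matrices. By (3.3), $\|S_k\|\le\theta$ and $\|S_k\cdots S_1\|\le\theta^k$. The last assertion follows from the bound $\|R_\ell\|_M<1$ proved above. $\square$
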